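# Submodularity Determines How Dissipative Flow Networks Can Share Load among Their Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider steady flows in a network whose potential drops are increasing functions of the edge flows. Customers withdraw uncertain amounts, and terminals held at fixed potentials make up the balance. The supply of each terminal is known to be a monotone function of the withdrawals. We ask which monotone rules for sharing the load can actually occur. We prove that a rule is a uniform limit of network responses if and only if, for every submodular function on every finite set of scenarios, the total Choquet integral of the supplies is at most that of the withdrawals. Gas pipes with additive compression suffice to approximate every such rule. The inequalities follow from monotonicity and mass balance when at most two customers are uncertain, but not when three are. With many customers there is a monotone rule for two terminals that no network, of any size, approximates better than a constant does, up to an exponentially small amount. We illustrate the results with a sharp six-scenario inequality that holds in every natural gas network.

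## I. Introduction

Gas pipelines, water mains and resistive circuits are dissipative flow networks: flow is conserved at the nodes and driven along the edges by differences of a potential. Vuffray, Misra and Chertkov [1] studied such networks with uncertain customers and with terminals whose potentials are fixed in advance. They showed that the potentials and the terminal flows depend monotonically on the withdrawals, and they used this to reduce a robust maximum profit problem to two scenarios.

The profit in [1] depends on the uncertainty only through the map from withdrawals to terminal flows, which we call the *response*. A response is monotone and conserves mass. In this manuscript we ask whether anything else is true of all responses. Equivalently, can every monotone rule for dividing the load among the terminals be built into a network?

For potentials the corresponding question has been answered. Van Waarde, Scellier and Nguyen [2] proved that monotonicity and shift equivariance are the only restrictions, up to approximation, on the map from input potentials to output potentials of a nonlinear resistive network. With amplifiers even these restrictions disappear [3]. However, a potential can be read many times at negligible cost, whereas a flow can be spent only once. For flows, the known general constraints are monotonicity, balance and the $\ell_1$-contraction that they imply [4].

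The closest mathematical precedents come from two other fields. In the study of valued constraints, Živný, Cohen and Jeavons [5] considered Boolean maps satisfying our inequality (3), under the name of multimorphisms. They found a conservative, Hamming non-expansive map of five bits that violates it. In circuit complexity, Robere and Zuiddam [6] proved a duality between submodular complexity measures and amortized or catalytic comparator circuits. Related duality certificates appear in [7]. Section IV-B adapts that duality argument, and Section V-C uses Razborov's rank measure [8] with a lower bound of Pitassi and Robere [9]. None of these works concerns equilibrium flows.

Our main result, Theorem 1, describes the closure of the set of responses exactly. Theorem 2 compares this description with monotonicity. In particular, it shows that three is the smallest number of customers for which the two differ.

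Section II sets up the model and states both theorems. Section III proves that every network obeys the inequalities, and Section IV proves the converse. Section V contains the comparison with monotonicity. Section VI interprets the results for natural gas, and Section VII lists open questions.

## II. Formulation and the Main Results

### A. Networks and Their Responses

A *network* $G$ is a finite multigraph with $n$ customer nodes, $m\ge1$ terminal nodes and any number of junctions. Every node is joined by a path to some terminal. Each edge $e=(i,j)$ has a reference orientation and a dissipation function $f_e$, which is an increasing bijection of $\mathbb R$. Flows and potentials satisfy
$$\pi_i-\pi_j=f_e(\phi_e).\tag{1}$$
The net inflow is $x_i$ at customer $i$ and zero at a junction. Terminal $t$ has a fixed potential, and its net outflow is denoted $y_t$. In the notation of [1], $x=-q_R$ and $y=q_T$. A source with a fixed injection is a customer whose withdrawal is constant.

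We call $G$ a *gas network* if
$$f_e(\phi)=k_e\,\phi|\phi|+b_e,\qquad k_e>0,\quad b_e\in\mathbb R,$$
for every edge. This is the model of [1, Sec. V], in which $b_e$ represents compression.

Fixed terminal potentials can be absorbed into the adjacent functions $f_e$ as additive constants, and this preserves the gas form. We therefore take all terminal potentials to be zero.

Let $\Phi_e$ be the primitive of $f_e$ with minimum value zero. The energy $\mathcal E(\phi)=\sum_e\Phi_e(\phi_e)$ is strictly convex and coercive. The steady flow is its unique minimizer subject to conservation at the non-terminal nodes, and the potentials are the Lagrange multipliers. This defines the *response* $F^G:\mathbb R^n\to\mathbb R^m$, $x\mapsto y$.

### B. Submodular Inequalities between Scenarios

Let $\Omega$ be a finite nonempty set. A function $r:2^\Omega\to\mathbb R$ is *submodular* if
$$r(A)+r(B)\ge r(A\cup B)+r(A\cap B)\qquad\text{for all }A,B\subseteq\Omega.$$
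We normalize $r(\emptyset)=0$. A function $v\in\mathbb R^\Omega$ with distinct values $v_0<\dots<v_k$ has the layer decomposition
$$v=v_0\mathbf 1_\Omega+\sum_{l=1}^k(v_l-v_{l-1})\,\mathbf 1_{\{v\ge v_l\}}.\tag{2}$$
Its *Choquet integral*, or Lovász extension [11], is the number $\hat r(v)$ obtained by replacing each $\mathbf 1_A$ in (2) by $r(A)$.

When $\Omega\subset\mathbb R^n$ is a set of withdrawal scenarios, we regard each coordinate $x_i$ and each component $F_t$ of a map $F$ as an element of $\mathbb R^\Omega$.

**Theorem 1 (Characterization of Responses).** *Let $Q\subset\mathbb R^n$ be bounded and let $F:Q\to\mathbb R^m$. The following are equivalent.*

*(a) $F$ is a uniform limit on $Q$ of responses of networks.*

*(b) $F$ is a uniform limit on $Q$ of responses of gas networks.*

*(c) For every finite $\Omega\subseteq Q$ and every submodular $r$ on $\Omega$,*
$$\sum_{t=1}^m\hat r(F_t)\le\sum_{i=1}^n\hat r(x_i).\tag{3}$$

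We call such a map *realizable*. We call $F$ *admissible* if each $F_t$ is non-decreasing in each $x_i$ and $\sum_tF_t(x)=\sum_ix_i$. These are the properties of responses established in [1].

**Theorem 2 (The Reach of Monotonicity).**

*(i) If $Q$ is a box with at most two sides of positive length, then every admissible map on $Q$ is realizable, for every $m$.*

*(ii) For some $m$ there is an admissible map $[0,7]^3\to\mathbb R^m$ that is not realizable.*

*(iii) There is an admissible $F:[0,1]^4\to\mathbb R^2$ such that $\sup|F_1^G-F_1|\ge1/6$ for every network $G$.*

*(iv) There is $\theta>0$ such that, for infinitely many $n$, some admissible $F:[0,1]^n\to\mathbb R^2$ with $0\le F_1\le1$ satisfies*
$$\sup|F_1^G-F_1|\ge\tfrac12\left(1-n2^{-\theta n}\right)\qquad\text{for every network }G.$$

In (iv), the constant supply $1/2$ already has error at most $1/2$.

To prove (3), we let every node rank the scenarios by its own potential and compare the rankings across each edge. For the converse, linear programming duality turns (3) into a list of operations on level sets, which we then carry out with gas pipes.

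## III. Necessity of the Inequalities: the Scenario Ranking Method

Fix a submodular $r$ on $\Omega$. The *greedy vector* [10] of a linear order $\sigma=(\omega_1,\omega_2,\dots)$ of $\Omega$ is
$$z_\sigma(\omega_l)=r(\{\omega_1,\dots,\omega_l\})-r(\{\omega_1,\dots,\omega_{l-1}\}).$$
We say that $\sigma$ *sorts* $v$ if $v(\omega_1)\ge v(\omega_2)\ge\cdots$. In that case summation by parts gives $\langle z_\sigma,v\rangle=\hat r(v)$. We need the following standard property of greedy vectors.

**Lemma 3 (Comparison of Two Rankings).** *For any orders $\sigma,\sigma'$, the vector $z_\sigma-z_{\sigma'}$ is a nonnegative combination of vectors $\mathbf 1_{\{\omega\}}-\mathbf 1_{\{\omega'\}}$, where $\omega$ precedes $\omega'$ in $\sigma$ and follows it in $\sigma'$.*

*Proof.* Pass from $\sigma'$ to $\sigma$ by adjacent transpositions, each applied to a pair on which the two orders disagree. Suppose $\omega$ moves ahead of $\omega'$, and let $A$ be the set of elements before both. The greedy vector changes by $\mathbf 1_{\{\omega\}}-\mathbf 1_{\{\omega'\}}$ times
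$$r(A\cup\{\omega\})+r(A\cup\{\omega'\})-r(A)-r(A\cup\{\omega,\omega'\})\ge0.\qquad\blacksquare$$

Taking $\sigma$ to sort $v$, we obtain
$$\langle z_{\sigma'},v\rangle\le\hat r(v)\qquad\text{for every order }\sigma'.\tag{4}$$

**Theorem 4 (Dissipation of Choquet Integrals).** *The response of every network satisfies (3), for every finite $\Omega\subset\mathbb R^n$.*

*Proof.* Solve the network in each scenario, so that potentials and flows become elements of $\mathbb R^\Omega$. At each non-terminal node $i$ choose an order $\sigma_i$ that sorts $-\pi_i$. At each terminal $t$ choose an order $\sigma_t$ that sorts $y_t$. Since $\pi_t$ is constant, $\sigma_t$ also sorts $-\pi_t$. Write $z_i=z_{\sigma_i}$.

Let $e=(i,j)$ be an edge. If $\omega$ precedes $\omega'$ in $\sigma_j$ and follows it in $\sigma_i$, then
$$\pi_j(\omega)\le\pi_j(\omega'),\qquad\pi_i(\omega)\ge\pi_i(\omega').$$
Eq. (1) gives $\phi_e(\omega)\ge\phi_e(\omega')$. Hence $\langle z_j-z_i,\phi_e\rangle\ge0$ by Lemma 3. Summing over the edges and collecting terms at each node yields
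$$0\le\sum_{e=(i,j)}\langle z_j-z_i,\phi_e\rangle=\sum_{\text{customers }i}\langle z_i,x_i\rangle-\sum_{\text{terminals }t}\langle z_t,y_t\rangle.$$
The first sum on the right is at most $\sum_i\hat r(x_i)$ by (4). The second equals $\sum_t\hat r(y_t)$. $\blacksquare$

By (4), $\hat r$ is a maximum of finitely many linear functions, so it is continuous. Theorem 4 therefore proves (a)$\Rightarrow$(c). The previously known properties are the cases of one and two scenarios.

**Corollary 5 (One and Two Scenarios).** *A map satisfying (c) is admissible and non-expansive in the $\ell_1$ norm.*

*Proof.* The choice $\Omega=\{x\}$, $r(\Omega)=\pm1$ gives mass balance. For $\Omega=\{x,x'\}$, let $r(\{x\})=1$ and let $r$ vanish on the other subsets. Then (3) reads
$$\sum_t\big(F_t(x)-F_t(x')\big)_+\le\sum_i(x_i-x_i')_+ .$$
This gives monotonicity. Adding the same inequality with $x$ and $x'$ exchanged gives non-expansiveness. $\blacksquare$

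## IV. Sufficiency of the Inequalities: Synthesis from Gas Pipes

Let $\mathcal G$ be the class of maps $\mathbb R^n\to\mathbb R^m$, for all $n$ and $m$, that are pointwise limits of responses of gas networks. All these maps are non-expansive. Pointwise convergence is therefore uniform on bounded sets, and $\mathcal G$ is closed under pointwise limits.

### A. Elementary Operations

The class $\mathcal G$ contains the identity and the *merge* $(v,v')\mapsto v+v'$, since both are responses of networks with one terminal. It is closed under permuting inputs or outputs and under placing maps side by side.

**Lemma 6 (Composition).** *The class $\mathcal G$ is closed under composition.*

*Proof.* By non-expansiveness it suffices to compose the responses of two gas networks $G_1,G_2$. Identify the terminals of $G_1$ with the customers of $G_2$, turning these nodes into junctions, and multiply the dissipation functions of $G_2$ by $\varepsilon>0$. The result is a gas network.

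Fix $x$. The steady flow $(\phi_\varepsilon,\psi_\varepsilon)$ minimizes $\mathcal E_1(\phi)+\varepsilon\mathcal E_2(\psi)$. Here $\phi$ meets the withdrawals $x$ in $G_1$, and $\psi$ meets the withdrawals $y(\phi)$ in $G_2$, where $y(\phi)$ is the vector of terminal supplies of $\phi$.

Let $\phi^*$ be the steady flow of $G_1$ alone, and let $\psi^*$ be that of $G_2$ for the withdrawals $y(\phi^*)$. Since $\mathcal E_2\ge0$,
$$\mathcal E_1(\phi_\varepsilon)\le\mathcal E_1(\phi^*)+\varepsilon\mathcal E_2(\psi^*).$$
Coercivity and uniqueness of the minimizer give $\phi_\varepsilon\to\phi^*$ as $\varepsilon\to0$. Moreover, $\psi_\varepsilon$ is the steady flow of $G_2$ for the withdrawals $y(\phi_\varepsilon)$. The combined response is thus $F^{G_2}(y(\phi_\varepsilon))$, which tends to $F^{G_2}(F^{G_1}(x))$. $\blacksquare$

Call $g:\mathbb R\to\mathbb R$ a *splitter* if $v\mapsto(g(v),v-g(v))$ belongs to $\mathcal G$. Splitters are closed under pointwise limits and under $g\mapsto\mathrm{id}-g$. They are also closed under composition: split the first output again and merge the two remainders.

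**Lemma 7 (Three Splitters).** *For $\lambda\in[0,1]$ and $c\in\mathbb R$, the functions $\lambda v$, $v+c$ and $\min(v,c)$ are splitters.*

*Proof.* Consider one customer, with withdrawal $v$ and potential $-p$. A pipe with parameters $(k,b)$ from a terminal to this customer carries $\operatorname{sq}((p-b)/k)$, where $\operatorname{sq}(u)=\operatorname{sgn}(u)\sqrt{|u|}$.

Connect terminal 1 by a pipe with parameters $(1,0)$, and terminal 2 by pipes of total flow $h(p)$. The supply $w$ of terminal 1 solves
$$w+h(w|w|)=v.\tag{5}$$
If functions $h$ of this kind converge pointwise to a continuous function, then the solutions of (5) converge, because the left side and its limit are increasing bijections. We use three choices.

- One pipe with $b=0$ gives $w=\lambda v$ for any $\lambda\in(0,1)$. The endpoints follow by taking limits.
- One pipe with $b=kc|c|$ and $k\to\infty$ gives $h\to-c$, so $w\to v+c$.
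- Two pipes with $b=\pm B$ and $k=1/(\delta^2B)$ give, for $B>|p|$,
$$h(p)=\delta\sqrt B\left(\sqrt{B+p}-\sqrt{B-p}\right)\longrightarrow\delta p\qquad(B\to\infty).$$

By the third choice, the solution $w_\delta(v)$ of $w+\delta w|w|=v$ is a splitter for every $\delta>0$. It is odd. For $v>0$ we have $0<w_\delta(v)<v$ and
$$\frac1{w_\delta(v)}-\frac1v=\frac{\delta}{1+\delta w_\delta(v)}\in\left[\frac{\delta}{1+\delta v},\,\delta\right].$$
Fix $\eta>0$ and put $\delta=1/(N\eta)$. As $N\to\infty$, the $N$-fold iterate of $w_\delta$ therefore converges to $\eta v/(\eta+|v|)$. Hence
$$u_\eta(v)=v-\frac{\eta v}{\eta+|v|}$$
is an odd splitter.

The function $u_\eta$ maps $[0,\infty)$ into itself and lowers its argument there by an amount between $0$ and $\eta$. The amount is at least $\eta(1-\sqrt\eta)$ when $v\ge\sqrt\eta$. Take $c>0$ and $\eta=c/N$. The $N$-fold iterate of $u_\eta$ at $v\ge0$ lies between
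$$(v-c)_+\qquad\text{and}\qquad\max\{\sqrt\eta,\ v-c(1-\sqrt\eta)\}.$$
Thus $\operatorname{sgn}(v)(|v|-c)_+$ is a splitter. So is its complement, which is the projection onto $[-c,c]$. Composing with shifts gives the projection onto any interval. Sending the lower endpoint to $-\infty$ gives $\min(v,c)$ for every real $c$. $\blacksquare$

It is convenient to ignore constant flows. Let $\mathcal G^+$ consist of the maps $H+c$ with $H\in\mathcal G$ and $c$ a constant vector. Two facts follow from the splitter $v+c$.

First, $H+c\in\mathcal G$ if the entries of $c$ sum to zero, since constants can be moved between outputs.

Second, $H(\cdot+c)\in\mathcal G^+$. To see this, split each input $v_i$ into $v_i+c_i$ and $-c_i$, and merge the constants into the first output. Consequently $\mathcal G^+$ is closed under composition.

### B. Uncrossing with a Vanishing Reserve

*Proof of Theorem 1.* The implication (b)$\Rightarrow$(a) is trivial, and (a)$\Rightarrow$(c) was proved in Section III. Assume (c).

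*Step 1: reductions.* Both $F$ and all responses are non-expansive. Since $Q$ has a finite $\varepsilon$-net for every $\varepsilon$, it suffices to approximate $F$ on a finite set $\Omega\subseteq Q$.

It also suffices to use maps in $\mathcal G^+$. Indeed, if $H+c$ is within $\varepsilon$ of $F$ on $\Omega$ in the $\ell_1$ norm, then mass balance gives $|\sum_tc_t|\le\varepsilon$. Subtracting $\sum_tc_t$ from the first output produces a map in $\mathcal G$ within $2\varepsilon$ of $F$. The case $|\Omega|=1$ is now trivial, so let $|\Omega|\ge2$.

*Step 2: level sets.* Let $\mathcal P$ be the family of nonempty proper subsets of $\Omega$. For $\gamma\in\mathbb R_+^{\mathcal P}$ and $x\in\Omega$ put
$$W_\gamma(x)=\big(\gamma_A\mathbf 1_A(x)\big)_{A\in\mathcal P}.$$
We refer to coordinate $A$ as line $A$. Let $\alpha_A$ be the total coefficient of $\mathbf 1_A$ in the decompositions (2) of $x_1,\dots,x_n$. Define $\beta_A$ in the same way from $F_1,\dots,F_m$.

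There is $I\in\mathcal G^+$ with $I(x)=W_\alpha(x)$ on $\Omega$. It cuts each $x_i$ into its layers with the splitters $\min(v,c)$ and merges the layers belonging to the same set. Constant pieces are merged into any line and then subtracted. Empty lines are produced by the splitter $0\cdot v$.

Likewise, proportional splitters, merges and constants give $J\in\mathcal G^+$ with $J(W_\beta(x))=F(x)$ on $\Omega$.

*Step 3: duality.* Let $e_A$ denote the unit vectors of $\mathbb R^{\mathcal P}$, and set $e_\emptyset=e_\Omega=0$. For incomparable $A,B$ put
$$d_{AB}=e_A+e_B-e_{A\cup B}-e_{A\cap B}.$$
The submodular functions with $r(\emptyset)=r(\Omega)=0$ form the cone defined by $\langle d_{AB},r\rangle\ge0$. On this cone, (3) says that $\langle\alpha-\beta,r\rangle\ge0$. Farkas' lemma gives
$$\alpha-\beta=\sum_{\{A,B\}}\lambda_{AB}\,d_{AB},\qquad\lambda_{AB}\ge0.\tag{6}$$

*Step 4: one uncrossing.* Suppose $\gamma_A,\gamma_B\ge\lambda>0$. Divert the fraction $\lambda/\gamma_A$ of line $A$ and the fraction $\lambda/\gamma_B$ of line $B$, and merge them. This produces $\lambda(\mathbf 1_A+\mathbf 1_B)$.

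The splitter $\min(v,\lambda)$ separates this flow into $\lambda\mathbf 1_{A\cup B}$ and $\lambda\mathbf 1_{A\cap B}$. Merge the two parts into the corresponding lines, treating constant parts as in Step 2. We have built a map in $\mathcal G^+$ that sends $W_\gamma(x)$ to $W_{\gamma-\lambda d_{AB}}(x)$ for every $x\in\Omega$.

*Step 5: the reserve.* The operations in (6) may draw on lines that are empty at the start. Let $\Lambda=\sum\lambda_{AB}$, fix $N$, and put
$$\gamma^j=\Big(1-\frac jN\Big)\alpha+\frac jN\,\beta+\frac\Lambda N\,\mathbf 1,\qquad j=0,\dots,N.$$
A *round* performs each uncrossing once, with weight $\lambda_{AB}/N$. It removes at most $\Lambda/N$ from any line. It can therefore be applied to $\gamma^j$, and by (6) it produces $\gamma^{j+1}$. Composing $N$ rounds gives $H_N\in\mathcal G^+$ with $H_N(W_{\gamma^0}(x))=W_{\gamma^N}(x)$.

Now apply the same map without the reserve. Non-expansiveness gives
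$$\|H_N(W_\alpha(x))-W_\beta(x)\|_1\le\frac{2|\mathcal P|\Lambda}{N}\qquad(x\in\Omega).$$
Hence $J\circ H_N\circ I\to F$ on $\Omega$. $\blacksquare$

The proof also shows that a finite table of withdrawals and supplies is realizable exactly when it is balanced and the linear system (6) is feasible.

## V. Comparison with Monotonicity

In this Section we prove Theorem 2. Grids are ordered coordinatewise. An *up-set* is a subset closed under increasing the coordinates, and ${\uparrow}p$ denotes the up-set $\{x:x\ge p\}$.

### A. Two Customers

*Proof of Theorem 2(i).* We verify (3). We may enlarge $\Omega$ to a product grid in $Q$ and extend $r$ by $A\mapsto r(A\cap\Omega)$, since this changes no Choquet integral. So assume that $\Omega$ is a grid, of dimension at most two.

There is a signed measure $\mu$ on $\Omega$ with $\mu({\uparrow}p)=r({\uparrow}p)$ for all $p$, because these equations form a triangular system. We claim that $r(A)\le\mu(A)$ for every up-set $A$.

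Let $p_1,\dots,p_k$ be the minimal elements of $A$, listed so that one varying coordinate increases and the other decreases. The claim is clear for $k\le1$. Otherwise put $A'={\uparrow}p_1\cup\dots\cup{\uparrow}p_{k-1}$. Then $A'\cap{\uparrow}p_k={\uparrow}(p_{k-1}\vee p_k)$, where $\vee$ is the coordinatewise maximum. Submodularity and induction give
$$r(A)\le r(A')+r({\uparrow}p_k)-r({\uparrow}(p_{k-1}\vee p_k))\le\mu(A).$$

The upper level sets of each $F_t$ are up-sets. Those of each $x_i$, and $\Omega$ itself, have the form ${\uparrow}p$. Therefore
$$\sum_t\hat r(F_t)\le\sum_t\langle\mu,F_t\rangle=\sum_i\langle\mu,x_i\rangle=\sum_i\hat r(x_i).\qquad\blacksquare$$

### B. Three Customers

Let $\Omega=\{0,\dots,7\}^3$, write $s(x)=x_1+x_2+x_3$, and put
$$P=\{x\in\Omega:s(x)\ge11\}.$$
Call a subset of $\Omega$ *crossing* if it neither contains $P$ nor is contained in $P$. The 21 *half-spaces*
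$$X_a=\{x_1\ge a\},\qquad Y_a=\{x_2\ge a\},\qquad Z_a=\{x_3\ge a\}\qquad(1\le a\le7)$$
are crossing up-sets, and their indicators sum to $s$. The next lemma shows that $s$ has another decomposition into up-sets, in which $P$ appears and all the other sets still cross $P$.

**Lemma 8 (A Crossing Decomposition).** *There are $\varepsilon>0$, crossing up-sets $A_2,\dots,A_m$ and weights $w_t>0$ such that*
$$s=\varepsilon\mathbf 1_P+\sum_{t=2}^mw_t\mathbf 1_{A_t}\qquad\text{on }\Omega.\tag{7}$$

*Proof.* Let $\ell$ be a signed measure that vanishes on $\Omega$ and on each half-space, and is nonnegative on every crossing up-set. We first prove that $\ell(P)=0$.

Call an up-set *null* if it is crossing and has measure zero. We use the following rule.

> If $A$ and $B$ are null, $A\cap B$ contains a point with $s\le10$, and $A\cup B$ omits a point with $s\ge11$, then $A\cap B$ and $A\cup B$ are null.

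Indeed, both sets are then crossing, and their measures are nonnegative with sum zero.

*Step 1: pairs of half-spaces.* If $6\le a+c\le10$, then $X_a\cap Z_c$ and $X_a\cup Z_c$ are null. The rule applies with the points $(a,0,c)$ and $(a-1,7,c-1)$. The same holds for any two distinct coordinate directions.

*Step 2: boxes.* Put $B(a,b,c)=(X_a\cap Y_b)\setminus Z_c$. We claim that
$$\ell(B(a,b,c))=0\quad\text{if}\quad4\le a,b\le7,\quad1\le c\le4,\quad11\le a+b+c\le13.\tag{8}$$
By symmetry assume $a\ge b$, and let $d=10-a$. Then $c\le9-a<d$ and $7\le b+d\le10$.

By Step 1, the sets $X_a\cup Z_d$ and $Y_b\cup Z_d$ are null. Their intersection $S=(X_a\cap Y_b)\cup Z_d$ contains $(0,0,7)$. Their union omits $(a-1,b-1,d-1)$, whose coordinate sum is $b+7\ge11$. Hence $S$ is null.

Next apply the rule to $S$ and $Z_c$. The intersection contains $(0,0,7)$. The union equals $(X_a\cap Y_b)\cup Z_c$ and omits $(a-1,7,c-1)$. This point lies in $P$, because either $a\ge5$, or $a=b=4$ and $c\ge3$. So the union is null. Subtracting $\ell(Z_c)=0$ proves (8).

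*Step 3: one octant.* Let $O=B(4,4,4)$, so that $\ell(O)=0$ by (8). In the layer $x_3=k$, where $0\le k\le3$, the indicator of $P\cap O$ equals
$$\sum_{\substack{a,b\ge4\\a+b=11-k}}\mathbf 1_{X_a\cap Y_b}\;-\sum_{\substack{a,b\ge5\\a+b=12-k}}\mathbf 1_{X_a\cap Y_b}.$$
The part of $X_a\cap Y_b$ in this layer is $B(a,b,k+1)\setminus B(a,b,k)$, with the convention $B(a,b,0)=\emptyset$. For every term above, this part has measure zero by (8). Thus $\ell(P\cap O)=0$.

*Step 4: all octants.* The half-spaces $X_4,Y_4,Z_4$ cut $\Omega$ into eight octants. Permuting coordinates in Step 3 shows that the part of $P$ in each octant with exactly two large coordinates has measure zero.

The reflection $\rho(x)=(7,7,7)-x$ exchanges $P$ with its complement. Hence $A\mapsto\Omega\setminus\rho(A)$ preserves half-spaces and crossing up-sets. It follows that the measure $A\mapsto-\ell(\rho(A))$ satisfies the same hypotheses as $\ell$. Step 3 for this measure gives $\ell(\rho(O))=\ell(\rho(O)\setminus P)=0$, and so $\ell(P\cap\rho(O))=0$. After permuting coordinates, this covers the octants with exactly one large coordinate.

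The lowest octant does not meet $P$. The highest one lies in $P$ and equals $(X_4\cap Y_4)\setminus O$, which has measure zero by Steps 1 and 3. Therefore $\ell(P)=0$.

*Step 5: duality.* By Farkas' lemma, $-\mathbf 1_P$ is a nonnegative combination of indicators of crossing up-sets plus a linear combination of $\mathbf 1_\Omega$ and indicators of half-spaces $H$. That is,
$$\mathbf 1_P+\sum_Aw_A\mathbf 1_A=c_0+\sum_H\lambda_H\mathbf 1_H,\qquad w_A\ge0.$$
Evaluation at the origin gives $c_0=0$. Multiply by $\varepsilon>0$ so small that $\varepsilon\lambda_H\le1$ for all $H$, and add $\sum_H(1-\varepsilon\lambda_H)\mathbf 1_H$ to both sides. This gives (7). $\blacksquare$

*Proof of Theorem 2(ii).* On $\Omega$ define
$$F=(\varepsilon\mathbf 1_P,\,w_2\mathbf 1_{A_2},\dots,w_m\mathbf 1_{A_m}).$$
Extend $F$ multilinearly to each unit cube of $[0,7]^3$. This preserves monotonicity and the identity (7), so $F$ is admissible.

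Define $r_0(A)=0$ if $A$ is crossing, and $r_0(A)=1-|A\triangle P|$ otherwise. Then $r_0(P)=1$, and $r_0\le0$ on every other set. We check the submodular inequality for incomparable $A,B$. Up to exchanging $A$ and $B$, there are four cases.

- If both are subsets of $P$, or both are supersets of $P$, equality holds.
- If both are crossing, then neither $A\cap B$ nor $A\cup B$ equals $P$, so both have $r_0\le0$.
- If $A\subseteq P$ and $B$ is crossing, then $r_0(A\cap B)\le r_0(A)-1$ and $r_0(A\cup B)\le1$.
- If $A\supseteq P$ and $B$ is crossing, then $r_0(A\cup B)\le r_0(A)-1$ and $r_0(A\cap B)\le1$.

Hence $r=r_0+\kappa$, with $\kappa=-r_0(\emptyset)$, is submodular and normalized. Evaluating (7) at $(7,7,7)$ gives $\varepsilon+\sum_tw_t=21$. Consequently
$$\sum_t\hat r(F_t)=\varepsilon+21\kappa>21\kappa=\sum_i\hat r(x_i),$$
and $F$ violates (3). $\blacksquare$

### C. Two Terminals

Let $U,V\subset\{0,1\}^n$ be disjoint, and let $M$ be a real matrix with rows indexed by $U$ and columns indexed by $V$. Following Razborov [8], let $M_i$ be the submatrix with rows $\{u:u_i=1\}$ and columns $\{v:v_i=0\}$.

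**Corollary 9 (Rank Bound on a Single Terminal).** *If $M$ is square and nonsingular, then every terminal $t$ of every network with $n$ customers satisfies*
$$\sum_{u\in U}F_t^G(u)-\sum_{v\in V}F_t^G(v)\le\sum_{i=1}^n\operatorname{rank}M_i.\tag{9}$$

*Proof.* Let $\Omega=U\cup V$. Attach to $u\in U$ the corresponding row of $M$, and to $v\in V$ the corresponding unit vector of $\mathbb R^V$. Let $\operatorname{rk}(A)$ be the rank of the vectors attached to $A$. The function
$$r(A)=\operatorname{rk}(A)-|A\cap V|$$
is submodular. It equals the rank of the submatrix of $M$ with rows $A\cap U$ and columns $V\setminus A$. In particular $r\ge0$, $r(\emptyset)=r(\Omega)=0$ and $\hat r(x_i)=\operatorname{rank}M_i$.

It follows that $\hat r\ge0$, so we may discard all terminals but $t$ in (3). The rows of $M$ are independent, so $r(A)\ge|A\cap U|-|A\cap V|$, with equality for $A=\Omega$. By (2), $\hat r(F_t^G)$ is therefore at least the left side of (9). $\blacksquare$

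*Proof of Theorem 2(iii).* Write $ij$ for the scenario in which customers $i$ and $j$ withdraw one unit and the other two withdraw nothing. Let $y_{ij}$ be the supply of a given terminal in that scenario. Take
$$U=(12,23,34),\qquad V=(13,14,24),\qquad M=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix}.$$
Then $\det M=-1$, and $M_1,\dots,M_4$ have ranks $0,1,1,0$. Corollary 9 gives
$$y_{12}+y_{23}+y_{34}-y_{13}-y_{14}-y_{24}\le2.\tag{10}$$
On the other hand, consider
$$F_1=\max\{\min(x_1,x_2),\min(x_2,x_3),\min(x_3,x_4)\},\qquad F_2=\sum_ix_i-F_1.\tag{11}$$
This map is admissible, since $F_1$ is non-decreasing and 1-Lipschitz in each variable. For $F_1$ the left side of (10) equals $3$. Every network must therefore miss one of the six values by at least $1/6$. $\blacksquare$

*Proof of Theorem 2(iv).* We use the following result of Pitassi and Robere [9]. There is $\theta>0$ such that, for infinitely many $n$, there are a monotone $g:\{0,1\}^n\to\{0,1\}$, sets $U\subseteq g^{-1}(1)$ and $V\subseteq g^{-1}(0)$, and a nonzero real $U\times V$ matrix $M$ with
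$$\operatorname{rank}M\ge2^{\theta n}\max_i\operatorname{rank}M_i.$$
Passing to a nonsingular submatrix of size $k=\operatorname{rank}M$ preserves this inequality.

Let $F_1$ be the multilinear extension of $g$, and let $F_2=\sum_ix_i-F_1$. The partial derivatives of $F_1$ lie in $[0,1]$, so $F$ is admissible. If $\sup|F_1^G-F_1|=\varepsilon$, then (9) gives
$$k(1-2\varepsilon)\le nk2^{-\theta n},$$
which is the stated bound. $\blacksquare$

## VI. Illustration with Natural Gas Networks

Consider a transmission system with four gas-fired plants, each of which burns one unit when it runs, and with several pressure-controlled storage sites. All other loads and all compressor settings are held fixed. Constant loads contribute nothing to (9), because $r(\Omega)=0$ there. Inequality (10) thus holds at each storage site, whatever the topology and the pipe parameters.

The constant $2$ is sharp, since the realizable rule $F_1=x_2+x_3$, $F_2=x_1+x_4$ attains it.

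The inequality can certify a scenario that has never been observed. Suppose a site supplies at least $1-\delta$ when plants $1,2$ run, and also when plants $2,3$ run. Suppose it supplies at most $\delta$ for each of the pairs $13$, $14$ and $24$. Then (10) forces $y_{34}\le5\delta$. No argument based only on monotonicity and balance can reach this conclusion for $\delta<1/5$, since the rule (11) fits the same data and has $y_{34}=1$.

The proof of Theorem 4 uses only that the flow on an edge is non-decreasing in the potential at its tail and non-increasing in the potential at its head. Hence (3) and (10) also hold for steady states with fixed multiplicative compression ratios. By Theorem 1, neither such compressors nor other friction laws enlarge the closure of the set of responses.

## VII. Path Forward

We have characterized the rules by which dissipative networks can share load, and shown that monotonicity describes them for every number of terminals only when at most two customers are uncertain. Three questions remain open.

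- **Three customers and few terminals.** The example in Theorem 2(ii) comes from a duality argument, and we have not minimized its number of terminals. We do not know whether every admissible rule with three customers and two terminals is realizable.
- **Size and compression.** The construction of Section IV may use exponentially many lines in the number of scenarios, and its pipe parameters are unbounded. It would be useful to describe the responses of small networks, and those of gas networks without compressors.
- **Testing data.** Realizability of a table with $k$ scenarios is decided by the linear system (6), whose size is exponential in $k$. We have not determined the complexity of this problem.
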